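\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Arn}{Arn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\re}{Re}
\newcommand{\eo}{\varepsilon_{\mathrm{opt}}}
\newcommand{\es}{\varepsilon_{\mathrm{sqrt}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}

\title{Lower Bounds for Transpose-Free Gaussian Sampling\\ and Near-Optimality of the Matrix Square Root}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
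\maketitle

\begin{abstract}
Brownian simulations apply the square root of a mobility matrix $M\in\RR^{n\times n}$ to a Gaussian vector. If $M$ is positive-definite but not symmetric, the fluctuation--dissipation relation calls for the covariance $S=(M+M^T)/2$, which the square root does not generally produce. We study how well an adaptive randomized algorithm can sample $\mathcal N(0,S)$ from products with $M$ alone, measuring the error by the logarithm of the spectral equivalence factor between covariances. When $M$ consists of many copies of a fixed matrix $A$ in an unknown orthonormal basis, we identify the smallest error $\varepsilon$ attainable with $o(n)$ products and show that it is zero only for normal $A$. For every positive-definite $A$, the principal square root, and hence the Arnoldi process, nearly attains it: its error is at most an absolute constant times $\varepsilon\log(e+1/\varepsilon)+\tan^2\theta$, where $\theta$ is the angle of the field of values. In the worst case over $A$, with $\theta>0$ fixed and the condition number $\kappa$ of $S$ growing, the square root and the best algorithm both miss $S$ by a factor $(\log\kappa)^{2\theta/\pi+o(1)}$. Finally, a linear number of products is also necessary after a Gaussian perturbation, of small fixed size, of any matrix with a well-conditioned positive-definite symmetric part.
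\end{abstract}

\section{Introduction}
A matrix $M\in\RR^{n\times n}$ is called positive-definite if its symmetric part $S=(M+M^T)/2$ is positive-definite. Such a matrix has a principal square root $M^{1/2}$. A main use of this root is to generate random displacements in the overdamped Langevin equation \cite{ermak},
\[
\mathrm{d}\bm x=-M\nabla V(\bm x)\dd t+\sqrt2\,B\dd\bm W .
\]
For constant $M$ and $B$, the Fokker--Planck operator maps the Gibbs density $e^{-V}$ to $\tr\big((BB^T-S)\nabla^2e^{-V}\big)$. Thus this density is stationary for every potential exactly when $BB^T=S$; see also \cite{ma}. If $M$ is symmetric, $B=M^{1/2}$ meets this condition. Learned or compressed mobility matrices need not be symmetric, and then the noise $M^{1/2}\bm b$, with $\bm b\sim\mathcal N(0,I)$, has covariance
\[
R:=M^{1/2}(M^{1/2})^T,
\]
which in general differs from $S$. If products with $M^T$ are available, one can work with $S$ directly. The Arnoldi process uses only products with $M$. It is therefore natural to ask whether some other method with the same access produces the correct noise, and if not, how far the square root is from the best possible.

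The symmetric case is well studied. Chebyshev \cite{fixman} and Lanczos \cite{ando} approximations of $M^{1/2}\bm b$ are standard, and the latter is near-optimal in its Krylov space \cite{schweitzer,chenpersson}. Chewi et al.\ \cite{chewi} prove lower bounds for sampling a Gaussian from products with its precision matrix; see also \cite{zhou} and \cite{dogariu}, the second of which uses samplers built from sums of squares. For non-Hermitian positive-definite matrices, Adler, Hu, Pan, and Xue \cite{adler} bound the Arnoldi error for $M^{1/2}\bm b$ by the error for the linear system $M\bm x=\bm b$. They extend the bound to perturbed matrices and apply the method to hierarchical mobility matrices. Their paper is our starting point. Its estimates concern the distance to $M^{1/2}\bm b$, and leave aside the distribution of that vector.

A separate line of work studies computation without the transpose \cite{boulle,derezinski,angle}. General linear systems can require order $n$ products with $M$ even at condition number one \cite{derezinski}. For normal matrices, this difficulty disappears once the eigenvalues avoid a sector \cite{angle}. The matrices considered here are on the easy side of that divide: both $M^{-1}\bm b$ and $M^{1/2}\bm b$ can be approximated with a number of products independent of $n$.

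In this work, we show that sampling is nevertheless hard, and that the square root is nearly the best substitute. We say that a covariance $C$ has error at most $\varepsilon$ if $e^{-\varepsilon}S\preceq C\preceq e^{\varepsilon}S$. Given a positive-definite $A\in\RR^{d\times d}$, we test algorithms on the matrices $U(A\otimes I_m)U^T$, where $U$ is an unknown orthogonal matrix and $n=dm\to\infty$. The results are as follows.
\begin{enumerate}
\item The smallest error attainable with $o(n)$ products is a number $\eo(A)$ given by an explicit finite-dimensional minimization. It vanishes if and only if $A$ is normal (Theorems~\ref{th:cone} and~\ref{th:normal}).
\item If the field of values of $A$ lies in the sector $|\arg z|\le\theta<\pi/2$, the error $\es(A)$ of the square root satisfies
\[
\es\le c\left(\eo\log(e+1/\eo)+\tan^2\theta\right)
\]
with an absolute constant $c$ (Theorem~\ref{th:near}). The size, the conditioning, and the eigenvectors of $A$ do not enter. Since $\es$ is typically of first order in $\theta$, the last term is of lower order for nearly symmetric matrices.
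\item For fixed $\theta\in(0,\pi/2)$, over all $A$ whose symmetric part has condition number at most $\kappa$, the largest values of $\eo$ and $\es$ are both asymptotic to $(2\theta/\pi)\log\log\kappa$ (Theorem~\ref{th:worst}).
\item Repeated blocks are not essential for hardness. Any matrix whose symmetric part has spectrum in a fixed interval $[1,\kappa]$ requires, with high probability, order $n$ products after a Gaussian perturbation of small fixed size (Theorem~\ref{th:smooth}).
\end{enumerate}
Comparing $R$ with $S$ is the matrix form of Kato's square root problem \cite{kato}, and McIntosh's counterexample \cite{mcintosh} shows that no comparison depending on $\theta$ alone exists. Theorem~\ref{th:worst} finds the exact exponent of this failure and shows that it applies to every transpose-free algorithm with $o(n)$ products.

Section~\ref{sec:arnoldi} defines samplers and recalls the Arnoldi approximation. Section~\ref{sec:main} contains the bounds and their proofs. Section~\ref{sec:examples} discusses two examples, and Section~\ref{sec:sum} lists open questions.

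\section{Samplers and Arnoldi iterations}\label{sec:arnoldi}
Norms are Euclidean or spectral unless marked otherwise, and arithmetic is exact. Matrices are real, except in some auxiliary estimates. We write $\Sym X=(X+X^*)/2$. For a positive-definite $M$, we set $S=\Sym M$ and $K=M-S$, and define the \emph{angle} $\theta\in[0,\pi/2)$ by
\[
\tan\theta=\|S^{-1/2}KS^{-1/2}\|.
\]
This is the half-angle of the smallest sector $|\arg z|\le\theta$ containing the field of values of $M$. Covariances are compared in the Thompson metric,
\[
\dist(X,Y):=\min\{\varepsilon\ge0:\ e^{-\varepsilon}Y\preceq X\preceq e^{\varepsilon}Y\},\qquad Y\succ0,
\]
with the value $\infty$ for singular $X$. It is invariant under congruence.

A \emph{sampler with $k$ products} chooses vectors $\bm v_0,\dots,\bm v_{k-1}$ in turn, receives $M\bm v_j$ after each choice, and returns a vector $\bm y$. Each choice, and the output, may be any measurable function of the previous answers and of internal randomness. The output need not be Gaussian, so we use the following weak notion of accuracy.

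\begin{definition}
A sampler is \emph{$(\varepsilon,\delta)$-accurate} for $M$ if, for some $\Sigma$ with $\dist(\Sigma,S)\le\varepsilon$, its output can be coupled with $\bm z\sim\mathcal N(0,\Sigma)$ so that $\|\bm y-\bm z\|\le\delta\|\bm z\|$ with probability at least $1/2$.
\end{definition}

For instance, a sampler within total variation distance $1/2$ of $\mathcal N(0,S)$ is $(0,0)$-accurate.

After $k$ products, the Arnoldi process provides an orthonormal basis $Q_k$ of the Krylov space $\operatorname{span}\{\bm b,\dots,M^{k-1}\bm b\}$, the matrix $H_k=Q_k^TMQ_k$, and the approximation
\[
\Arn_k(f;M,\bm b):=\|\bm b\|\,Q_kf(H_k)\bm e_1 .
\]
It is exact for polynomials of degree less than $k$, and for every $f$ after a breakdown \cite{saad}. We put $\es(M):=\dist(R,S)$. The next estimate is standard and suffices here; finer ones are in \cite{adler,beckermann}.

\begin{lemma}\label{lem:arnoldi}
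Let $M$ be positive-definite, $\chi=\|M\|/\lambda_{\min}(S)$, and $k\ge1$. With $\bm b\sim\mathcal N(0,I)$, the sampler $\Arn_k(x^{1/2};M,\bm b)$ is $(\es(M),\delta_k)$-accurate, where $\delta_k=2\chi(1-\chi^{-2})^{k/2}$.
\end{lemma}
\begin{proof}
Let $\alpha=\lambda_{\min}(S)$, $\omega=\alpha/\|M\|^2$, and $q=(1-\chi^{-2})^{1/2}$. Then $\|I-\omega H_k\|\le\|I-\omega M\|\le q$. The moduli of the nonconstant Taylor coefficients of $(1-x)^{1/2}$ sum to one. Truncating this series after degree $k-1$ gives
\[
\|M^{1/2}\bm b-\Arn_k(x^{1/2};M,\bm b)\|\le2\omega^{-1/2}q^k\|\bm b\|.
\]
Also $\|M^{-1/2}\|\le\alpha^{-1/2}$, by the formula $M^{-1/2}=\frac1\pi\int_0^\infty s^{-1/2}(M+sI)^{-1}\dd s$. Take $\bm z=M^{1/2}\bm b$.
\end{proof}

\section{Error bounds}\label{sec:main}
We first describe the covariances that samplers can reach, and then compare them with $R$.

\subsection{Attainable covariances}
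For a positive-definite $A\in\RR^{d\times d}$, define
\[
\mathcal C(A):=\Big\{\sum_jp_j(A)p_j(A)^T\Big\},\qquad
\eo(A):=\min_{C\in\mathcal C(A)}\dist(C,\Sym A),
\]
where the sums are finite and the $p_j$ are real polynomials of any degree. These are hereditary sums of squares in the sense of Agler \cite{agler}. The cone $\mathcal C(A)$ is closed, since it is generated by the convex hull of the compact set of matrices $p(A)p(A)^T$ of trace one. Hence the minimum is attained. Since $A^{1/2}$ is a real polynomial in $A$, we have $\eo(A)\le\es(A)$.

The following lemma is a simple version of the reduction of adaptive algorithms to block Krylov methods, which goes back to \cite{nemirovski} and was developed for randomized algorithms in \cite{chewi,derezinski}.

\begin{lemma}\label{lem:lift}
Let $M_0\in\RR^{n\times n}$, let $U$ be a Haar distributed orthogonal matrix, and let $\bm y$ be the output of a sampler with $k<n/2$ products applied to $UM_0U^T$. On an enlarged probability space, there are independent $\bm g_0,\dots,\bm g_k\sim\mathcal N(0,I)$ such that, almost surely,
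\[
U^T\bm y=\sum_{j=0}^kp_j(M_0)\bm g_j
\]
for some real polynomials $p_j$, which may depend on the outcome.
\end{lemma}
\begin{proof}
Fix the internal randomness and write $\bm v_k=\bm y$. We reveal $U$ on a growing subspace $\mathcal L$, starting from $\mathcal L=\{0\}$. Given the revealed data, $U$ maps $\mathcal L^\perp$ onto $(U\mathcal L)^\perp$ by a uniformly distributed isometry. By invariance of Haar measure, this remains true after we reveal $U\bm u$ for a unit vector $\bm u\perp\mathcal L$, or $U^T\bm u$ for a unit vector $\bm u\perp U\mathcal L$, provided $\bm u$ is determined by the revealed data. In the second case, $U^T\bm u$ is conditionally uniform on the unit sphere of $\mathcal L^\perp$.

At the start of step $j$, the vector $\bm v_j$ is determined and $\dim\mathcal L\le2j<n$. Choose a unit vector $\bm u\perp U\mathcal L$ with $\bm v_j\in U\mathcal L+\RR\bm u$, and reveal $U^T\bm u$. With a fresh $\bm h\sim\mathcal N(0,I)$ and the orthogonal projector $P$ onto $\mathcal L$, put
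\[
\bm g_j=P\bm h+\|\bm h-P\bm h\|\,U^T\bm u .
\]
Conditionally on the past, $\bm g_j$ is standard Gaussian. The enlarged subspace is $\mathcal L+\RR\bm g_j$, and it contains $U^T\bm v_j$. If $j<k$, enlarge it once more by the known vector $M_0U^T\bm v_j$. This determines the answer to query $j$. By induction, $\mathcal L$ stays inside the smallest $M_0$-invariant subspace containing the $\bm g_j$, and at the end it contains $U^T\bm y$.
\end{proof}

Let $\mathcal O_m(A):=\{U(A\otimes I_m)U^T: U^TU=I\}$, a set of matrices of order $n=dm$. All of them have the same $\theta$, $\chi$, $\eo$, and $\es$ as $A$.

\begin{theorem}\label{th:cone}
Let $A\in\RR^{d\times d}$ be positive-definite. Samplers may depend on $A$ and $m$.
\begin{enumerate}
\item[(i)] For every $m$, some sampler with $d-1$ products is $(\eo(A),0)$-accurate for all $M\in\mathcal O_m(A)$.
\item[(ii)] If $0\le\varepsilon<\eo(A)$, there is $\delta=\delta(A,\varepsilon)>0$ such that, for all large $m$, no sampler with at most $\delta n$ products is $(\varepsilon,\delta)$-accurate for all $M\in\mathcal O_m(A)$.
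\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $C=\sum_jp_j(A)p_j(A)^T$ attain the minimum. By the Cayley--Hamilton theorem, we may take $p_j(x)=\sum_{l<d}c_{jl}x^l$. For independent standard Gaussian vectors $\bm g_j$, Horner's rule evaluates $\bm y=\sum_{l<d}M^l\sum_jc_{jl}\bm g_j$ with $d-1$ products. This vector is Gaussian with covariance $U(C\otimes I_m)U^T$.

(ii) Here $S=\Sym A$, and implied constants depend only on $A$ and $\varepsilon$. The compact set $\mathcal B=\{X:e^{-\varepsilon}S\preceq X\preceq e^\varepsilon S\}$ does not meet the closed cone $\mathcal C(A)$, so the two are a positive distance apart in norm. Identify $\RR^n$ with $\RR^{d\times m}$ so that $A\otimes I_m$ acts as left multiplication by $A$. Let $Y$ be the matrix corresponding to $U^T\bm y$.

Suppose the sampler is $(\varepsilon,\delta)$-accurate for every $U$. Fix $U$, and let $Z$ correspond to $U^T\bm z$. The bounds on $\Sigma$ give $\mathbb E[ZZ^T/m]\in\mathcal B$. Each entry of $ZZ^T/m$ is a Gaussian quadratic form with variance $O(1/m)$, uniformly in $U$. Moreover, $\|\bm y-\bm z\|\le\delta\|\bm z\|$ with $\delta\le1$ implies $\|YY^T-ZZ^T\|\le3\delta\|Z\|_F^2$. Hence, for large $m$ and every $U$,
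\begin{equation}\label{eq:nearB}
YY^T/m\text{ is within }O(\delta)\text{ of }\mathcal B\text{ with probability at least }1/3.
\end{equation}

Now take $U$ Haar distributed. By Lemma~\ref{lem:lift}, $Y=FG$, where $F=[p_0(A),\dots,p_k(A)]$ and $G$ is a standard Gaussian $r\times m$ matrix with $r=(k+1)d$. For $r\le m$, the singular values of $G$ are within $\sqrt r+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ \cite[Theorem~II.13]{davidson}. As $k\le\delta n$, we get $\|GG^T/m-I\|=O(\sqrt\delta)$ with probability tending to one. On that event, however $F$ depends on $G$,
\[
\|YY^T/m-FF^T\|\le O(\sqrt\delta)\,\|FF^T\|,\qquad FF^T\in\mathcal C(A).
\]
For large $m$, this event meets the one in \eqref{eq:nearB}. If $\delta$ is small, it follows that $\|FF^T\|=O(1)$ and that $\mathcal B$ is within $O(\sqrt\delta)$ of $\mathcal C(A)$. This is a contradiction for sufficiently small $\delta$.
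\end{proof}

\begin{remark}
Lemma~\ref{lem:lift}, and hence part (ii), hold with the same proof if each query may request $p(M)\bm v$ for an adaptively chosen real polynomial $p$. On $\mathcal O_m(A)$, this includes exact solves with real shifts and exact square roots. So these operations do not remove the obstruction.
\end{remark}

\begin{theorem}\label{th:normal}
A positive-definite matrix $A$ has $\eo(A)=0$ if and only if it is normal.
\end{theorem}
\begin{proof}
If $A$ is normal, choose a real polynomial with $p(\lambda)=\sqrt{\re\lambda}$ on its spectrum. Then $p(A)p(A)^T=\Sym A$.

Conversely, let $\Sym A=\sum_jp_j(A)p_j(A)^T$ and $B=A^T$. For all complex vectors $\bm u,\bm v$,
\begin{equation}\label{eq:polar}
\tfrac12\big(\bm u^*B\bm v+(B\bm u)^*\bm v\big)=\sum_j\big(p_j(B)\bm u\big)^*p_j(B)\bm v .
\end{equation}
Suppose $B\bm u=\lambda\bm u$, $B\bm v=\mu\bm v$, and $\bm u^*\bm v\ne0$. Then $(\bar\lambda+\mu)/2=\sum_j\overline{p_j(\lambda)}p_j(\mu)$. In particular, $\re\lambda=\sum_j|p_j(\lambda)|^2$ for every eigenvalue. The Cauchy--Schwarz inequality now gives
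\[
|\lambda-\mu|^2=|\bar\lambda+\mu|^2-4\re\lambda\,\re\mu\le0 .
\]
So eigenvectors for distinct eigenvalues are orthogonal.

If $B$ were not diagonalizable, there would be orthonormal $\bm u,\bm v$ with $B\bm u=\lambda\bm u$ and $B\bm v=\lambda\bm v+\nu\bm u$, where $\nu\neq0$. Then $p_j(B)\bm v=p_j(\lambda)\bm v+\nu p_j'(\lambda)\bm u$. Applying \eqref{eq:polar} to the pair $(\bm v,\bm v)$ shows that every $p_j'(\lambda)$ is zero. The pair $(\bm u,\bm v)$ then gives $\nu/2=0$, a contradiction. Thus $B$ is unitarily diagonalizable.
\end{proof}

After a Cayley transform, Theorem~\ref{th:normal} can also be deduced from Athavale's theorem that commuting spherical isometries are subnormal \cite{athavale}.

\subsection{Integral representation of the covariance}
Our comparison of $R$ with the rest of the cone rests on an average over the imaginary powers of $M$:
\[
\Psi(X):=\int_{\RR}M^{it}X(M^{it})^*\,w(t)\dd t,\qquad w(t):=\sech(\pi t).
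\]
Note that $\int w=1$. Formulas of this type are familiar for Hermitian matrices \cite{bhatia}, and the bound on $M^{it}$ below is essentially Kato's \cite{kato}.

\begin{lemma}\label{lem:psi}
Let $M\in\mathbb C^{n\times n}$ be positive-definite with angle $\theta$, and let $g=\sec\theta+\tan\theta$. Then $\|M^{it}\|\le e^{\theta|t|}$ for real $t$, and
\begin{gather}
\Psi(S)=M^{1/2}(M^{1/2})^*,\qquad g^{-1}I\preceq\Psi(I)\preceq gI,\label{eq:psi}\\
\int_0^\infty G_sG_s^*\dd s\preceq\pi I,\qquad G_s:=M^{1/2}(M+sI)^{-1}.\label{eq:square}
\end{gather}
\end{lemma}
\begin{proof}
By von Neumann's inequality, $\|f(B)\|\le\sup_{\re z>0}|f(z)|$ for positive-definite $B$ and $f$ analytic in the right half-plane. For $t\ge0$, take $f(z)=z^{it}$ and $B=e^{-i\phi}M$ with $0\le\phi<\pi/2-\theta$. This gives $\|M^{it}\|\le e^{t(\pi/2-\phi)}$, and we let $\phi\to\pi/2-\theta$. For $t<0$, rotate the other way. Since $M^{-it}$ is the inverse of $M^{it}$,
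\begin{equation}\label{eq:group}
e^{-2\theta|t|}I\preceq M^{it}(M^{it})^*\preceq e^{2\theta|t|}I .
\end{equation}
In particular, the integral defining $\Psi$ converges.

For $\lambda,\mu$ in the right half-plane and $u=\log\lambda-\log\bar\mu$, the classical Fourier transforms of $\sech$ and $\sech^2$ give
\begin{align*}
\int_\RR e^{iut}w(t)\dd t&=\sech\frac u2=\frac{2\lambda^{1/2}\bar\mu^{1/2}}{\lambda+\bar\mu},\\
\frac\pi2\int_\RR e^{iut}w(t)^2\dd t&=\frac{u/2}{\sinh(u/2)}=\int_0^\infty\frac{\lambda^{1/2}\bar\mu^{1/2}}{(\lambda+s)(\bar\mu+s)}\dd s .
\end{align*}
If $M$ is diagonalizable, expand $I$ in the matrices $\bm v\bm v'^*$, where $\bm v$ and $\bm v'$ are eigenvectors. The two scalar identities yield
\[
\Psi(S)=M^{1/2}(M^{1/2})^*,\qquad\int_0^\infty G_sG_s^*\dd s=\frac\pi2\int_\RR M^{it}(M^{it})^*w(t)^2\dd t.
\]
Both extend to all positive-definite $M$ by continuity. Since $e^{2\theta|t|}w(t)\le2$, we obtain \eqref{eq:square}. Finally,
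\[
\int_\RR e^{2\theta|t|}w(t)\dd t\le\int_\RR\frac{\cosh2\theta t}{\cosh\pi t}\dd t+\int_\RR\frac{\sinh2\theta t}{\sinh\pi t}\dd t=g,
\]
and Jensen's inequality gives $\int e^{-2\theta|t|}w\ge1/g$. With \eqref{eq:group}, this completes \eqref{eq:psi}.
\end{proof}

Repeated averaging is a random walk in $t$, so consecutive powers of $\Psi$ are close to each other. Below, $\mathrm{id}$ is the identity map on matrices, and norms of maps are induced by the spectral norm.

\begin{lemma}\label{lem:walk}
There is an absolute constant $c$ such that, if $j\ge1$ and $(j+1)\theta^2\le1$, then
\[
\|\Psi^j(\mathrm{id}-\Psi)\|\le\frac c{j+1},\qquad\|\Psi^j(\mathrm{id}-\Psi)(I)\|\le\frac{c\,\theta}{\sqrt{j+1}} .
\]
The first bound also holds for $j=0$ and $\theta\le1$.
\end{lemma}
\begin{proof}
The case $j=0$ follows from $\|\Psi\|\le g$. Let $j\ge1$ and $a=2/\sqrt{j+1}$, so that $2\theta\le a\le\sqrt2<\pi/2$. With $w^{*j}$ denoting convolution powers,
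\[
\Psi^j(\mathrm{id}-\Psi)(X)=\int_\RR M^{it}X(M^{it})^*h(t)\dd t,\qquad h=w^{*j}-w^{*(j+1)} .
\]
The function $h$ is even and has integral zero. Its Fourier transform is
\[
\hat h(\xi)=\frac{\cosh(\xi/2)-1}{\cosh^{j+1}(\xi/2)},\qquad|\operatorname{Im}\xi|<\pi .
\]
For real $x$, we have $|\cosh(x+ia)|\ge\cos a\cosh x$ and
\[
|\cosh(x+ia)-1|=\cosh x-\cos a\le\tfrac12(a^2+x^2)\cosh x.
\]
Also, $(\cos a)^{-(j+1)}=(\cos a)^{-4/a^2}$ is bounded for $0<a\le\sqrt2$, and $\cosh^jx\ge\cosh(\sqrt j\,x)$ because $s\mapsto\log\cosh\sqrt s$ is concave. Therefore
\[
|\hat h(2x+2ia)|\le c_1(a^2+x^2)\sech(\sqrt j\,x).
\]
By Plancherel's theorem,
\[
\int_\RR h^2e^{4a|t|}\dd t\le\frac2\pi\int_\RR|\hat h(2x+2ia)|^2\dd x\le c_2a^5.
\]
Since $\int e^{-2a|t|}\dd t=1/a$, the Cauchy--Schwarz inequality gives $\int|h|e^{a|t|}\dd t\le c_3a^2$. This proves the first bound. For the second, use $\int h=0$ together with
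\[
\|M^{it}(M^{it})^*-I\|\le e^{2\theta|t|}-1\le\frac{2\theta}{a}e^{a|t|},
\]
which follows from \eqref{eq:group} and convexity.
\end{proof}

\subsection{Matrix square root}
We now prove the main estimate. The expression $\varepsilon\log(e+1/\varepsilon)$ is read as zero at $\varepsilon=0$.

\begin{theorem}\label{th:near}
There is an absolute constant $c$ such that every positive-definite $M\in\RR^{n\times n}$, with angle $\theta$ and $\varepsilon=\eo(M)$, satisfies
\begin{align}
\es(M)&\le2\varepsilon+\log(\sec\theta+\tan\theta),\label{eq:large}\\
\es(M)&\le c\left(\varepsilon\log(e+1/\varepsilon)+\tan^2\theta\right).\label{eq:small}
\end{align}
\end{theorem}
\begin{proof}
Write $\rho=\es(M)$, and let $C=\sum_lp_l(M)p_l(M)^T$ attain $\eo(M)$. Define
\[
B=M^{-1/2}S(M^{-1/2})^T,\qquad\Phi(X)=\sum_lF_lXF_l^T,\qquad F_l=M^{-1/2}p_l(M).
\]
The maps $\Phi$ and $\Psi$ are completely positive. They commute, because both are built from functions of $M$. By \eqref{eq:psi} and congruence invariance,
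\[
\Psi(B)=I,\qquad\dist(I,B)=\rho,\qquad\dist(\Phi(I),B)=\varepsilon .
\]
Consequently,
\[
I=\Psi(B)\preceq e^\varepsilon\Psi\Phi(I)=e^\varepsilon\Phi\Psi(I)\preceq e^\varepsilon g\,\Phi(I)\preceq e^{2\varepsilon}gB .
\]
In the same way, $I\succeq e^{-2\varepsilon}g^{-1}B$. This proves \eqref{eq:large}.

Next we prove \eqref{eq:small}. Since $\log g=\operatorname{arsinh}(\tan\theta)\le\tan\theta$, inequality \eqref{eq:large} shows that $\rho\le4\varepsilon$ or $\rho\le2\tan\theta$. If $\rho\ge1/2$, the second alternative gives $\rho\le2\rho^2\le8\tan^2\theta$. So we may assume
\[
\max(\varepsilon,\theta^2)<\rho<1/2 .
\]
Let $E=\Phi(I)-B$. From $\Psi(B)=I$ and $\Phi\Psi=\Psi\Phi$, we obtain
\begin{equation}\label{eq:key}
(\mathrm{id}-\Phi\Psi)(I-B)=(\mathrm{id}-\Psi)(E),
\end{equation}
since both sides equal $I-B+\Phi(I)-\Psi\Phi(I)$. This identity links the error $I-B$ of the square root to the error $E$ of the optimal covariance. Apply $(\Phi\Psi)^j$ to \eqref{eq:key} and sum over $0\le j<N$. As $\Psi(I-B)=-(\mathrm{id}-\Psi)(I)$, the result is
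\begin{equation}\label{eq:telescope}
I-B=-\Phi^N\Psi^{N-1}(\mathrm{id}-\Psi)(I)+\sum_{j=0}^{N-1}\Phi^j\Psi^j(\mathrm{id}-\Psi)(E).
\end{equation}

Choose $N=\lfloor1/\rho\rfloor$. Then $N\ge2$, $N\ge1/(2\rho)$, and $N\theta^2\le1$. A completely positive map attains its norm at $I$, so for $j\le N$,
\[
\|\Phi^j\|\le\|\Phi(I)\|^j\le e^{(\varepsilon+\rho)N}\le e^2.
\]
Furthermore, $\|E\|\le(e^\varepsilon-1)e^\rho\le3\varepsilon$ and $\|I-B\|\ge1-e^{-\rho}\ge\rho/2$. Inserting these bounds and Lemma~\ref{lem:walk} into \eqref{eq:telescope} yields
\[
\rho\le c_1\theta\sqrt\rho+c_1\varepsilon\big(1+\log(1/\rho)\big)
\]
with an absolute constant $c_1$. Now use $c_1\theta\sqrt\rho\le\rho/2+c_1^2\theta^2/2$ and $\rho>\varepsilon$.
\end{proof}

\begin{remark}
The argument for \eqref{eq:large} is in the spirit of the known relation between Kato's problem, bounded functional calculus, and quadratic estimates \cite{auscher}. That bound is informative when the error is large. For nearly symmetric matrices its last term is of order $\theta$, as large as the error itself, and \eqref{eq:small} is needed.
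\end{remark}

\begin{corollary}\label{cor:arnoldi}
Let $A$ be positive-definite with angle $\theta$. Suppose that, as $m\to\infty$, some samplers with $o(n)$ products are $(\varepsilon,o(1))$-accurate on all of $\mathcal O_m(A)$. Then $\es(A)$ satisfies \eqref{eq:large} and \eqref{eq:small} with this $\varepsilon$. The Arnoldi sampler is $(\es(A),\delta)$-accurate on $\mathcal O_m(A)$ after $\lceil2\chi^2\log(2\chi/\delta)\rceil$ steps, for every $m$ and every $0<\delta<1$.
\end{corollary}
\begin{proof}
Theorem~\ref{th:cone} gives $\varepsilon\ge\eo(A)$, and both bounds increase with $\varepsilon$. The last statement follows from Lemma~\ref{lem:arnoldi}.
\end{proof}

\subsection{Dependence on the condition number}
Let $\mathcal M(\theta,\kappa)$ be the set of real positive-definite matrices, of any size, whose angle is at most $\theta$ and whose symmetric part has condition number at most $\kappa$. We determine the worst errors on this class, beginning with a bound for all angles.

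\begin{lemma}\label{lem:end}
Let $M\in\mathbb C^{n\times n}$ be positive-definite with angle at most $\theta<\pi/2$, and let $S$ have condition number at most $\kappa$. Then
\[
\|M^{1/2}S^{-1/2}\|^2\le\pi\sec^2\theta\,\big(2+\tfrac14\log\kappa\big).
\]
\end{lemma}
\begin{proof}
Let $\alpha\le\beta$ be the extreme eigenvalues of $S$, write $\|\bm u\|_S^2=\bm u^*S\bm u$, and fix $\bm x$ with $\|\bm x\|_S=1$. For $s>0$, put $\bm v_s=M(M+sI)^{-1}\bm x$. Since $z^{1/2}=\int_0^\infty z^{3/2}(z+s)^{-2}\dd s$, we have $M^{1/2}\bm x=\int_0^\infty G_s\bm v_s\dd s$. By \eqref{eq:square} and the Cauchy--Schwarz inequality,
\[
\|M^{1/2}\bm x\|^2\le\pi\int_0^\infty\|\bm v_s\|^2\dd s .
\]
The vector $\bm u=\bm x-\bm v_s$ satisfies $M\bm u=s\bm v_s$. Thus $\re(\bm u^*\bm v_s)\ge0$, which gives $\|\bm v_s\|^2\le\|\bm x\|^2\le1/\alpha$. Next, $\|S^{-1/2}MS^{-1/2}\|\le\sec\theta$ implies
\[
s\|\bm v_s\|^2=\re\big((\bm x-\bm u)^*M\bm u\big)\le\sec\theta\,\|\bm u\|_S-\|\bm u\|_S^2\le\tfrac14\sec^2\theta .
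\]
Finally, $\|\bm v_s\|^2\le\|M\bm x\|^2/s^2\le\beta\sec^2\theta/s^2$. Use these three bounds on $(0,\alpha)$, $(\alpha,\beta)$, and $(\beta,\infty)$, respectively.
\end{proof}

For the lower bound, we need a well-conditioned matrix with badly conditioned triangular factors. Let $N_d$ be the $d\times d$ matrix with ones on the first subdiagonal and zeros elsewhere.

\begin{lemma}\label{lem:toeplitz}
For $0<\theta<\pi/2$, let $L=\big((I+N_d)(I-N_d)^{-1}\big)^{\theta/\pi}$ and $Z=LL^{-T}$. Then $Z$ has angle at most $\theta$, and
\[
\Sym Z\succeq\cos\theta\,I,\qquad\|Z\|\le\sec\theta,\qquad\|L^2\|\ge d^{2\theta/\pi}.
\]
\end{lemma}
\begin{proof}
For $0<r<1$, let $T$ be the lower triangular Toeplitz operator on $\ell^2(\mathbb N)$ with symbol $a(z)=\big((1+rz)/(1-rz)\big)^{\theta/\pi}$. Then $X=T^*T^{-1}$ is the Toeplitz operator with symbol $\bar a/a$. This symbol has modulus one and argument in $(-\theta,\theta)$. Hence $\|X\|\le1$, $\Sym X\succeq\cos\theta\,I$, and $X$ has angle at most $\theta$. It follows that $X^{-1}=T(T^*)^{-1}$ has angle at most $\theta$, norm at most $\sec\theta$, and Hermitian part at least $\cos\theta\,I$. These properties pass to its leading $d\times d$ block. By triangularity, that block is the product of the leading blocks of $T$ and $(T^*)^{-1}$, and it tends to $Z$ as $r\to1$.

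Put $Y=(I+N_d)(I-N_d)^{-1}$ and $\gamma=2\theta/\pi\in(0,1)$. Then $\Sym Y$ is the all-ones matrix, whose norm is $d$. We have
\[
Y^\gamma=\frac{\sin\pi\gamma}{\pi}\int_0^\infty s^{\gamma-1}\big(I-s(Y+sI)^{-1}\big)\dd s,
\]
and $\Sym\big((Y+sI)^{-1}\big)\preceq(\Sym Y+sI)^{-1}$. Therefore $\Sym(Y^\gamma)\succeq(\Sym Y)^\gamma$, and $\|L^2\|=\|Y^\gamma\|\ge d^\gamma$.
\end{proof}

\begin{theorem}\label{th:worst}
Fix $0<\theta<\pi/2$ and write $\ell=\log\log\kappa$. There is $c_\theta$ such that, for all sufficiently large $\kappa$,
\[
\frac{2\theta}\pi(\ell-\log\ell)-c_\theta\ \le\sup_{A\in\mathcal M(\theta,\kappa)}\eo(A)\ \le\sup_{A\in\mathcal M(\theta,\kappa)}\es(A)\ \le\ \frac{2\theta}\pi(\ell+\log\ell)+c_\theta .
\]
\end{theorem}
\begin{proof}
\emph{Upper bound.} Write $A=S^{1/2}(I+i\tan\theta\,T)S^{1/2}$, where $T$ is Hermitian and $\|T\|\le1$. For $\zeta=\xi+i\phi$ with $|\phi|<\pi/2$, define
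\[
A(\zeta)=S^{1/2}(\cosh\zeta\,I+\sinh\zeta\,T)S^{1/2},\qquad F(\zeta)=A(\zeta)^{1/2}S^{-1/2}.
\]
The middle factor of $A(\zeta)$ is normal, with eigenvalues on the segment from $e^{-\zeta}$ to $e^\zeta$. Hence $A(\zeta)$ has angle at most $|\phi|$, and
\[
e^{-|\xi|}\cos\phi\,S\preceq\Sym A(\zeta)\preceq e^{|\xi|}\cos\phi\,S .
\]
So $F$ is analytic in the strip, and Lemma~\ref{lem:end} gives
\[
\|F(\zeta)\|^2\le\pi e^{|\xi|}\sec\phi\,\big(2+\tfrac14\log\kappa+\tfrac12|\xi|\big).
\]
On the real axis, $A(\xi)$ is Hermitian, and so $\|F(\xi)\|^2\le e^{|\xi|}$. Apply the three lines theorem to $e^{-\zeta^2}F(\zeta)$ on $0\le\phi\le\theta'$, where $\theta<\theta'<\pi/2$. Since $A(i\theta)=\cos\theta\,A$, we obtain
\[
\|A^{1/2}S^{-1/2}\|^2\le\Lambda:=c\sec\theta\,\big(\sec\theta'\log(e\kappa)\big)^{\theta/\theta'}
\]
with an absolute constant $c$. The same bound for $A^T$ says that $R\preceq\Lambda S$. In the other direction,
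\[
\bm x^TS\bm x\le\|(A^{1/2})^T\bm x\|\,\|A^{1/2}\bm x\|\le(\bm x^TR\bm x)^{1/2}(\Lambda\,\bm x^TS\bm x)^{1/2},
\]
so $S\preceq\Lambda R$. Thus $\es(A)\le\log\Lambda$, and the choice $\theta'=\pi/2-1/\ell$ gives the claim.

\emph{Lower bound.} Let $J$ be a real matrix commuting with $A$, and let $C\in\mathcal C(A)$ attain $\varepsilon=\eo(A)$. Moving $J$ inside the sum of squares gives $JCJ^T\preceq\|J\|^2C$. Hence $JSJ^T\preceq e^{2\varepsilon}\|J\|^2S$, that is,
\begin{equation}\label{eq:cert}
e^{\eo(A)}\ge\|S^{-1/2}JS^{1/2}\|\,/\,\|J\| .
\end{equation}

As in McIntosh's example \cite{mcintosh}, we combine a Toeplitz construction with a geometric diagonal scaling. Take $L$ and $Z$ from Lemma~\ref{lem:toeplitz}, a small $\tau>0$, and
\[
D=\diag(\tau,\tau^2,\dots,\tau^d),\qquad A=DZD .
\]
Then $A$ has angle at most $\theta$, and $\cos\theta\,D^2\preceq S\preceq\sec\theta\,D^2$. From here on, implied constants depend only on $\theta$.

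Let $E_j$ project onto the first $j$ coordinates, and let $Z_j$ be the leading $j\times j$ block of $Z$, so that $\|Z_j^{-1}\|\le\sec\theta$. For $1\le j<d$, set $P_j=A(A+\tau^{2j+1}I)^{-1}$ and $W=\tau^{2j+1}D^{-2}$. Then
\[
D^{-1}P_jD=Z(Z+W)^{-1},\qquad I-P_j=W^{1/2}(Z+W)^{-1}W^{1/2}.
\]
Split $W=\diag(W_1,W_2)$ after coordinate $j$, so that $W_1\preceq\tau I$ and $W_2\succeq\tau^{-1}I$. The matrix $\Omega=\diag(I,W_2^{-1/2})$ satisfies
\[
\Omega=E_j+O(\sqrt\tau),\qquad W^{1/2}\Omega=I-E_j+O(\sqrt\tau),
\]
and therefore $\Omega(Z+W)\Omega=\diag(Z_j,I)+O(\sqrt\tau)$. Inverting, we get
\[
(Z+W)^{-1}=\Omega\big(\diag(Z_j^{-1},I)+O(\sqrt\tau)\big)\Omega .
\]
Since $Z=LL^{-T}$ is a triangular factorization, $\diag(Z_j^{-1},0)=L^TE_jL^{-1}$. Hence
\[
P_j=E_j+O(\sqrt\tau),\qquad D^{-1}P_jD=LE_jL^{-1}+O(\sqrt\tau).
\]

With $P_0=0$ and $P_d=I$, let $J=\sum_{j=1}^d(-1)^j(P_j-P_{j-1})$ and $J_0=\diag((-1)^j)$. The relation $J_0N_dJ_0=-N_d$ implies $J_0L^{-1}=LJ_0$. Thus
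\[
J=J_0+O(d\sqrt\tau),\qquad D^{-1}JD=L^2J_0+O(d\sqrt\tau).
\]
Take $\tau$ to be a small multiple of $d^{-2}$, so that both remainders have norm at most $1/2$. By \eqref{eq:cert} and Lemma~\ref{lem:toeplitz},
\[
e^{\eo(A)}\ge\cos\theta\,\frac{\|D^{-1}JD\|}{\|J\|}\ge\frac{\cos\theta}4\,d^{2\theta/\pi}.
\]
For $d\ge2$, the condition number of $S$ is at most $\tau^{-2d}\sec^2\theta\le\exp(c'd\log d)$, with $c'=c'(\theta)\ge1$. So $A\in\mathcal M(\theta,\kappa)$ for $d=\lfloor\log\kappa/(c'\ell)\rfloor$, and the lower bound follows.
\end{proof}

\begin{remark}
By Theorems~\ref{th:cone} and~\ref{th:worst}, no bound $\theta>0$ on the angle, however small, allows a sampler with $o(n)$ products to match $S$ within a factor independent of $\kappa$.
\end{remark}

\subsection{Analysis for a perturbed matrix}
Approximate representations of a symmetric matrix motivate two further results. First, for a small skew-symmetric perturbation, the square root is exactly optimal to first order, entry by entry.

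\begin{theorem}\label{th:first}
Fix $S=\diag(s_1,\dots,s_d)$ with distinct positive entries and a real skew-symmetric $K$. Let $A=S+\eta K$ with $\eta\to0$. Then
\begin{equation}\label{eq:first}
(R-S)_{ij}=\eta K_{ij}\frac{\sqrt{s_j}-\sqrt{s_i}}{\sqrt{s_j}+\sqrt{s_i}}+O(\eta^2).
\end{equation}
If $C\in\mathcal C(A)$ and $C=S+O(\eta)$, then $|(C-S)_{ij}|\ge|(R-S)_{ij}|-O(\eta^2)$ for all $i,j$.
\end{theorem}
\begin{proof}
For small $\eta$, the matrix $A$ has real eigenvalues $\lambda_i=s_i+O(\eta^2)$ and an eigenvector matrix $V=I+\eta X+O(\eta^2)$. Here $X_{ii}=0$ and $X_{ij}=K_{ij}/(s_j-s_i)$, so $X$ is symmetric. With $\circ$ denoting the entrywise product, $C=\sum_lp_l(A)p_l(A)^T$ can be written as
\[
C=V(\Pi\circ\Gamma)V^T,\qquad\Pi_{ij}=\sum_lp_l(\lambda_i)p_l(\lambda_j),\qquad\Gamma=V^{-1}V^{-T}=I-2\eta X+O(\eta^2).
\]
The matrix $\Pi$ is positive semidefinite. If $C$ is bounded, then so is the diagonal of $\Pi$, and hence all of $\Pi$. Expanding gives
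\[
C_{ii}=\Pi_{ii}+O(\eta^2),\qquad C_{ij}=\eta X_{ij}(\Pi_{ii}+\Pi_{jj}-2\Pi_{ij})+O(\eta^2)\quad(i\ne j).
\]
For $C=R$, we have $\Pi_{ij}=\sqrt{\lambda_i\lambda_j}$, which yields \eqref{eq:first}. In general, $\Pi_{ii}+\Pi_{jj}-2\Pi_{ij}\ge(\sqrt{\Pi_{ii}}-\sqrt{\Pi_{jj}})^2$, and $C=S+O(\eta)$ forces $\Pi_{ii}=s_i+O(\eta)$.
\end{proof}

Second, a random perturbation makes sampling hard even if the unperturbed matrix is known completely.

\begin{theorem}\label{th:smooth}
Fix $\kappa\ge1$, $0<\sigma\le1/3$, and $0<\gamma<\sigma^2/(4\kappa^2)$. There is $\delta>0$ with the following property. Let $M_0\in\RR^{n\times n}$ satisfy $I\preceq\Sym M_0\preceq\kappa I$, and let $M=M_0+\sigma G$, where $G$ has independent $\mathcal N(0,1/n)$ entries. Consider a sampler with at most $\gamma n$ products, which may depend on $M_0$ and $\sigma$. With probability $1-o(1)$ over $G$ as $n\to\infty$, the matrix $M$ is positive-definite and the sampler is not $(\delta,\delta)$-accurate for $M$. The $o(1)$ term is uniform in $M_0$ and in the sampler.
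\end{theorem}
\begin{proof}
Put $\omega=\frac12\big(\sigma^2/(4\kappa^2)-\gamma\big)$. We use the statistic
\[
T(\bm x)=\|G^T\bm u\|^2-(\bm u^TG\bm u)^2,\qquad\bm u=\bm x/\|\bm x\|,
\]
with $T(\bm0)=1$.

Products with $M$ are equivalent to products with $G$. Treat the output $\bm y$ as one more query, and let $P$ project onto the span of all queries. A query orthogonal to the previous ones reveals one column of $G$ in an adaptively chosen orthonormal basis. By rotation invariance and induction, given the internal randomness and all answers, $G(I-P)$ has the law of $\widetilde G(I-P)$ for an independent copy $\widetilde G$. For $\bm y\neq\bm 0$, the vector $\bm u=\bm y/\|\bm y\|$ lies in the range of $P$, so $T(\bm y)\ge\|(I-P)G^T\bm u\|^2$. The right side is conditionally $1/n$ times a chi-squared variable with at least $(1-\gamma)n-1$ degrees of freedom. Hence
\begin{equation}\label{eq:Tlow}
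\Pr\big(T(\bm y)<1-\gamma-\omega\big)\to0 .
\end{equation}

Let $S=\Sym M$ and $\bar\lambda=\tr(M_0)/n\in[1,\kappa]$. With probability $1-o(1)$, we have $\|G\|\le5/2$ \cite{davidson}, hence $S\succeq I/6$, and
\begin{equation}\label{eq:traces}
\frac{\tr S}n=\bar\lambda+o(1),\qquad\frac{\tr(GG^TS)}n=\bar\lambda+o(1),\qquad\frac{\tr(GS)}n=\frac\sigma2+o(1).
\end{equation}
Indeed, the three means are $\bar\lambda$, $\bar\lambda$, and $\sigma(n+1)/(2n)$, and the variances tend to zero by the Gaussian Poincar\'e inequality.

Fix such a $G$, and suppose the sampler is $(\delta,\delta)$-accurate for $M$, with coupled vector $\bm z\sim\mathcal N(0,\Sigma)$. Then $\|\Sigma-S\|=O(\delta)$. For $X\in\{I,GG^T,G\}$, the form $\bm z^TX\bm z/n$ has mean $\tr(XS)/n+O(\delta)$ and variance $O(1/n)$. Replacing $\bm z$ by a vector within relative distance $\delta$ changes $T$ by $O(\delta)$. So, by \eqref{eq:traces}, with conditional probability at least $1/2-o(1)$,
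\[
T(\bm y)=1-\frac{\sigma^2}{4\bar\lambda^2}+O(\delta)+o(1)\le1-\gamma-2\omega+O(\delta)+o(1).
\]
For small $\delta$ and large $n$, this is less than $1-\gamma-\omega$. By \eqref{eq:Tlow} and Markov's inequality, all such $G$ lie in an event of probability $o(1)$.
\end{proof}

\section{Examples and discussion}\label{sec:examples}
The two examples below are computed by hand.

\subsection{The non-normal case}
Consider
\[
A=\begin{bmatrix}1&\eta\\-\eta&9\end{bmatrix},\qquad\eta>0,\qquad\tan\theta=\eta/3 .
\]
For $M\in\mathcal O_m(A)$, two Arnoldi steps give $M^{1/2}\bm b$ and $M^{-1}\bm b$ exactly. The symmetric part has eigenvalues $1$ and $9$, so
\[
S^{1/2}\bm b=\tfrac18\big(M\bm b+M^T\bm b+6\bm b\big).
\]
One product with $M$ and one with $M^T$ therefore give an exact sample. Since $A$ is not normal, Theorems~\ref{th:cone} and~\ref{th:normal} show that without the transposed product, even total variation distance $1/2$ requires order $n$ products for each fixed $\eta$.

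By Theorem~\ref{th:first}, $S^{-1/2}(R-S)S^{-1/2}$ has off-diagonal entries $\eta/6+O(\eta^2)$ and diagonal entries $O(\eta^2)$, and the optimal covariance cannot improve on these to first order. Hence
\[
\eo(A)=\eta/6+O(\eta^2),\qquad\es(A)=\eta/6+O(\eta^2).
\]
Running the Arnoldi process to a tolerance far below this level improves the approximation of $M^{1/2}\bm b$, but cannot remove the mismatch between noise and drift.

\subsection{The normal case}
Let $A$ be the plane rotation through an angle $\theta\in(0,\pi/2)$. Then $S=\cos\theta\,I$ and $R=I$, so
\[
\eo(A)=0,\qquad\es(A)=\log\sec\theta=\theta^2/2+O(\theta^4).
\]
Thus the term of order $\theta^2$ in \eqref{eq:small} cannot be removed. The same example shows that the last term of \eqref{eq:large} is within $\log2$ of the best possible for every $\theta$.

\section{Concluding remarks}\label{sec:sum}
For a nonsymmetric positive-definite matrix, applying the square root and sampling the fluctuation--dissipation covariance are problems of very different cost. With bounded conditioning, the first needs a number of products independent of the dimension. Without the transpose, the second needs a linear number of products on the families $\mathcal O_m(A)$ with $A$ non-normal, and on randomly perturbed matrices. On the families $\mathcal O_m(A)$, no algorithm with $o(n)$ products does much better than the Arnoldi square root, in the sense of Theorem~\ref{th:near}, and the two have the same worst-case exponent $2\theta/\pi$.

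Several questions remain. Theorem~\ref{th:cone} uses repeated blocks, and we have not determined the best attainable error on the orthogonal similarity class of a general large matrix. We do not know whether the logarithmic factor in \eqref{eq:small} has the right order. It would also be useful to know how the optimal error decreases when a small, fixed number of products with $M^T$ is allowed.

\begin{thebibliography}{99}\small
\bibitem{adler} J.~H. Adler, X.~Hu, W.~Pan, and Z.~Xue. Error estimates for the Arnoldi approximation of a matrix square root. arXiv:2506.22615, 2025.
\bibitem{agler} J.~Agler. Hypercontractions and subnormality. \emph{J. Operator Theory} 13 (1985), 203--217.
\bibitem{ando} T.~Ando, E.~Chow, Y.~Saad, and J.~Skolnick. Krylov subspace methods for computing hydrodynamic interactions in Brownian dynamics simulations. \emph{J. Chem. Phys.} 137 (2012), 064106.
\bibitem{athavale} A.~Athavale. On the intertwining of joint isometries. \emph{J. Operator Theory} 23 (1990), 339--350.
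\bibitem{auscher} P.~Auscher, A.~McIntosh, and A.~Nahmod. Holomorphic functional calculi of operators, quadratic estimates and interpolation. \emph{Indiana Univ. Math. J.} 46 (1997), 375--403.
\bibitem{beckermann} B.~Beckermann and L.~Reichel. Error estimates and evaluation of matrix functions via the Faber transform. \emph{SIAM J. Numer. Anal.} 47 (2009), 3849--3883.
\bibitem{bhatia} R.~Bhatia and K.~R. Parthasarathy. Positive definite functions and operator inequalities. \emph{Bull. London Math. Soc.} 32 (2000), 214--228.
\bibitem{boulle} N.~Boull\'e, D.~Halikias, S.~E. Otto, and A.~Townsend. Operator learning without the adjoint. \emph{J. Mach. Learn. Res.} 25 (2024).
\bibitem{angle} C.~Chen, E.~N.~W. Epperly, M.~W. Mahoney, R.~A. Meyer, and J.~Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955, 2026.
\bibitem{chenpersson} T.~Chen and D.~Persson. Optimal near-optimality bounds for the Lanczos method for matrix functions. arXiv:2608.07160, 2026.
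\bibitem{chewi} S.~Chewi, J.~de~Dios~Pont, J.~Li, C.~Lu, and S.~Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599, 2023.
\bibitem{davidson} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, North-Holland, 2001, 317--366.
\bibitem{derezinski} M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{dogariu} E.~Dogariu. Sharp lower bounds for parallel log-concave sampling. arXiv:2611.15849, 2026.
\bibitem{ermak} D.~L. Ermak and J.~A. McCammon. Brownian dynamics with hydrodynamic interactions. \emph{J. Chem. Phys.} 69 (1978), 1352--1360.
\bibitem{fixman} M.~Fixman. Construction of Langevin forces in the simulation of hydrodynamic interaction. \emph{Macromolecules} 19 (1986), 1204--1207.
\bibitem{kato} T.~Kato. Fractional powers of dissipative operators, I and II. \emph{J. Math. Soc. Japan} 13 (1961), 246--274, and 14 (1962), 242--248.
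\bibitem{ma} Y.-A. Ma, T.~Chen, and E.~B. Fox. A complete recipe for stochastic gradient MCMC. \emph{Adv. Neural Inf. Process. Syst.} 28 (2015).
\bibitem{mcintosh} A.~McIntosh. On the comparability of $A^{1/2}$ and $A^{*1/2}$. \emph{Proc. Amer. Math. Soc.} 32 (1972), 430--434.
\bibitem{nemirovski} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{saad} Y.~Saad. Analysis of some Krylov subspace approximations to the matrix exponential operator. \emph{SIAM J. Numer. Anal.} 29 (1992), 209--228.
\bibitem{schweitzer} M.~Schweitzer. Near instance optimality of the Lanczos method for Stieltjes and related matrix functions. arXiv:2503.04427, 2025.
\bibitem{zhou} H.~Zhou and T.~Suzuki. On complexity of Gaussian sampling. arXiv:2610.20492, 2026.
\end{thebibliography}

\end{document}
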